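\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,booktabs,array}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\ii}{\mathrm i}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\vol}{vol}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}\enspace}
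\title{Approximate Balanced Envy-Freeness\\for Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the division of indivisible items among $n$ agents in $k\ge2$
prescribed nonempty groups, when the valuations are arbitrary set
functions. We prove that there is always an allocation whose bundle sizes
differ by at most one and in which any envy disappears after deleting
$O(\sqrt{n-k+1}+\log^{3/2}k)$ items from each of the two bundles compared.
For monotone goods, only the envied bundle needs deletions. The bound is
independent of the number of items. It matches a known lower bound up to
a constant factor whenever $n-k\ge(\ln4k)^3$.

For individual agents, the allowance is $O(\log^{3/2}n)$ for every $n$.
The earlier balanced theorem for arbitrary heterogeneous valuations needs
only one deletion from each bundle, but requires $n$ to be a prime power.
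We do not decide whether a constant allowance suffices for all $n$.

The proof has two parts. A discrete Poincar\'e--Miranda theorem, valid for
any number of bundles, approximately solves equations that change little
when one item moves. It follows from a matrix inequality and a
complex-valued index. A fractional picking procedure then expresses the
existence of an exact matching of agents to bundles through equations
of this kind.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $n$ agents be split in advance into $k\ge2$ nonempty groups, and let
a finite set of indivisible items be partitioned into one bundle per
group. Each agent values bundles by her own set function, which need not
be additive or monotone. The allocation is \emph{balanced} if any two
bundle sizes differ by at most one. It is \emph{EF$[c,c]$} if, for every
agent and every other bundle, one can delete at most $c$ items from her
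bundle and at most $c$ from the other so that she weakly prefers what is
left of her own. For monotone goods only the second deletion helps, and
this is envy-freeness up to $c$ goods, or EF$c$. Division among
individuals is the case $n=k$. Our main result bounds the allowance $c$
in terms of $n$ and $k$ alone.

\begin{theorem}[Balanced division among any number of groups]\label{thm:main}
For $n$ agents with arbitrary valuations, every prescribed split into
$k\ge2$ nonempty groups, and any number of items, there is a balanced
EF$[c,c]$ allocation with
\[
                 c\le108\sqrt{n-k+1}+2012\,(\ln4k)^{3/2}.
\]
\end{theorem}

\begin{corollary}\label{cor:main}\leavevmode
\begin{enumerate}[(a)]
\item Any $n\ge2$ individuals with arbitrary valuations have a balanced
EF$[c,c]$ allocation with $c=O(\log^{3/2}n)$.
\item For every split with $n-k\ge(\ln4k)^3$, the least allowance that
can be guaranteed for arbitrary valuations is $\Theta(\sqrt{n-k})$,
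with or without balance.
\end{enumerate}
\end{corollary}

For two groups with monotone valuations, Alipour and Jafari \cite{AJ}
proved balanced EF1 for five agents and balanced EF2 for nine, using the
chromatic approach of Kyropoulou, Suksompong, and Voudouris \cite{KSV}.
They also added balance to the two-group allowance $O(\sqrt{n\log n})$
that comes from nonadditive discrepancy \cite{HMMS,DF}.
Theorem~\ref{thm:main} improves that general bound and extends it to
every number of groups. Its constants are large, so it does not replace
their results for small allowances.

For individuals, Cookson, de Raaij, Dupr\'e la Tour, and Shah \cite{CRDS}
proved balanced EF$[1,1]$ when the valuations are identical or $n$ is a
prime power. They leave the general case open, and note that it is open
even without balance. Their theorems give no guarantee for heterogeneous
valuations when $n$ has two distinct prime factors.\footnote{We compare
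with the theorems stated in \cite{CRDS}, and not with the separate online
addendum linked from that paper.}
Corollary~\ref{cor:main}(a) covers every $n$, with a polylogarithmic
allowance. For groups, Dupr\'e la Tour \cite{Couples} identified $n-k$ as
the governing parameter and proved the lower bound in
Corollary~\ref{cor:main}(b). His upper bounds assume additivity, and they
depend on the number of items unless $k$ is a prime power.

\paragraph{Removing the prime-power restriction.}
Topological division theorems usually count solutions modulo a prime.
For other numbers of pieces, continuous envy-free division with general
preferences can fail \cite{AK}. We work instead with Hermitian matrices
indexed by the allocations. A cyclic relabeling of the bundles acts on
these matrices, and a trace of this action defines a complex-valued
homotopy invariant. For our matrices the invariant is a nonzero multiple
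of a product of positive cosines, whatever the value of $k$.

The outcome is a discrete Poincar\'e--Miranda theorem
(Theorem~\ref{thm:pm}). It finds an allocation, together with values of
continuous parameters, that approximately solves a system of equations.
Each equation must change little when one item moves.

\paragraph{An exact matching from approximate equations.}
If every agent is asked to value all bundles nearly equally, the allowance
is of order $\sqrt n$ in the worst case. To do better, we must match
agents to bundles they like. The classical method of Gale \cite{Gale}
produces a doubly stochastic matrix of preferences. That method does not
tolerate our errors, because small errors in many rows can add up to a
violation of Hall's condition.

We let one representative of each group pick fractions of bundles, in
polylogarithmically many rounds. The representatives in a round are few
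compared with the supply that remains. A rough estimate of how much each
is offered then shows that she can take exactly one unit. A round never
enlarges an earlier perturbation in the $\ell_1$ norm, so the offers are
stable enough for the Poincar\'e--Miranda theorem.

\paragraph{Related perspectives.}
Replacing a valuation by distances to its level sets is an idea of
\cite{HMMS}; a similar device appears in \cite{DF}. Choosing one
representative per group and treating all other agents as observers is
the reduction of \cite{Couples}. Our basic matrix is a $k$-color relative
of the signed hypercube matrix of Huang \cite{Huang}. Adding tangent
potentials to a Dirac operator is a technique from scalar curvature
geometry \cite{Zeidler,WXY}. The invariant is an equivariant Chern number
of the Clifford family of Atiyah, Bott, and Shapiro \cite{ABS}.
We prove all the finite-dimensional statements that we need.

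\paragraph{Open problems.}
Our method falls short of balanced EF$[1,1]$ for all numbers of
individuals. Does any constant allowance suffice? More generally, can the
term $\log^{3/2}k$ be removed from Theorem~\ref{thm:main}? This would give
the order $\sqrt{n-k+1}$ for every split. The proof is also purely
existential, and the complexity of finding the allocation is not addressed.

\paragraph{Reading the paper.}
Section~\ref{sec:scores} reduces Theorem~\ref{thm:main} to a matching
theorem for Lipschitz scores. Section~\ref{sec:matching} states the
Poincar\'e--Miranda theorem and derives the matching theorem from it.
Sections~\ref{sec:operator} and~\ref{sec:index} prove the
Poincar\'e--Miranda theorem.

\section{Balanced fair division and scores}\label{sec:scores}

An arbitrary valuation can be replaced by a one-parameter family of
Lipschitz functions. The parameter records how easily the agent is
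satisfied. This section makes the replacement and shows that it leaves
room to balance the bundles afterward.
Table~\ref{tab:comparison} places the result among the earlier guarantees.

\begin{table}[ht]
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}ll>{\raggedright\arraybackslash}p{1.3in}
>{\raggedright\arraybackslash}p{2.15in}l@{}}
\toprule
Work & Valuations & Groups & Allowance & Balanced\\
\midrule
\cite{AJ} & monotone & $k=2$ & $1$ for $n\le5$; $2$ for $n\le9$;
  $O(\sqrt{n\log n})$ in general & yes\\[3pt]
\cite{MS} & additive & every $k$ & $O(\sqrt n)$ & not asserted\\[3pt]
\cite{Couples} & additive & $k<n$, $k$ a prime power &
  $O(\min\{n-k,\sqrt{(n-k)\log k}\})$ & not asserted\\[3pt]
\cite{CRDS} & arbitrary & $k=n$, a prime power & $1$ & yes\\[3pt]
\textbf{Here} & \textbf{arbitrary} & \textbf{every $k$} &
  $O(\sqrt{n-k+1}+\log^{3/2}k)$ & \textbf{yes}\\
\bottomrule
\end{tabular}
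\caption{Guarantees for $n$ agents in $k$ prescribed groups. For $k$ not a
prime power and $m\ge k$ items, the bound of \cite{Couples} has an extra
factor $\log m/\log k$.}
\label{tab:comparison}
\end{table}

\paragraph{The matching theorem.}
Let $M$ be a set of $m$ items and write $[k]=\{1,\ldots,k\}$.
An \emph{allocation} is an ordered partition of $M$ into $k$ bundles,
some of which may be empty. For a valuation $u:2^M\to\R$, let $u_c^+(S)$
and $u_c^-(S)$ be the largest and smallest values of $u(B)$ over the sets
$B\subseteq S$ with $|S\setminus B|\le c$. An agent who receives $A$
satisfies EF$[c,c]$ exactly when $u_c^+(A)\ge u_c^-(A')$ for every other
bundle $A'$.

\begin{definition}[Scores]
A \emph{score of height $K$} is a function $h:2^M\times[-1,1]\to[0,K]$,
continuous in its second argument, such that
\[
 |h(S,z)-h(S',z)|\le|S\sd S'|,\qquad h(S,-1)=0,\qquad
 h(S,z)=K\quad(z\ge0).
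\]
\end{definition}

One should read $h(S,z)>0$ as saying that $S$ is good enough at the
standard $z$, and $h(S,z)<K$ as saying that it is not too good.
Below, the indices $1,\ldots,k$ are called \emph{owners} and the other
indices \emph{observers}.

\begin{theorem}[The matching theorem]\label{thm:matching}
Let $k\ge2$, $t\ge1$, and $K\ge36\sqrt t+670(\ln4k)^{3/2}$.
For any scores $h_1,\ldots,h_{k+t}$ of height $K$, there are an allocation
$(S_1,\ldots,S_k)$ and numbers $z_1,\ldots,z_{k+t}\in[-1,1]$ such that
\begin{enumerate}[(i)]
\item $h_i(S_\ell,z_i)<K$ for every $i\in[k+t]$ and $\ell\in[k]$;
\item $h_i(S_i,z_i)>0$ for every owner $i$;
\item $h_i(S_\ell,z_i)>0$ for every observer $i$ and every $\ell\in[k]$.
\end{enumerate}
\end{theorem}

The next lemma converts these inequalities into fairness. Its conclusion
survives a change of $b$ items in each bundle.

\begin{lemma}[Scores from valuations]\label{lem:scores}
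Let $K\ge1$ and $b\ge0$ be integers, and put $c=K+2b$. Every valuation
$u$ has a score $h$ of height $K$ with the following property.
If $h(S,z)>0$ and $h(S',z)<K$, then
\[
 u_c^+(A)\ge u_c^-(A')\qquad\text{whenever }
 |A\sd S|\le b\text{ and }|A'\sd S'|\le b.
\]
\end{lemma}

\begin{proof}
Let $y_1>\cdots>y_p$ be the values of $u$, and put $y_0=y_1+1$.
For $0\le a\le p$ define
\[
 \cL_a=\{B\subseteq M:u_c^+(B)<y_a\},\qquad
 h^{(a)}(S)=\min\bigl\{K,\max\{0,d(S,\cL_a)-b\}\bigr\}.
\]
Here $d(S,\cL)=\min_{B\in\cL}|S\sd B|$, which is infinite if $\cL$ is
empty. The families decrease from $\cL_0=2^M$ to $\cL_p=\varnothing$.
Hence $0=h^{(0)}\le\cdots\le h^{(p)}=K$, and each of these functions is
$1$-Lipschitz. Put $h(S,-1+a/p)=h^{(a)}(S)$, interpolate linearly, and
put $h=K$ for $z\ge0$. This is a score.

Suppose that $h(S,z)>0$ and $h(S',z)<K$. Then $z<0$, so
$h^{(a-1)}\le h(\cdot,z)\le h^{(a)}$ for some $a\ge1$.
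From $h^{(a)}(S)>0$ we get $d(S,\cL_a)>b$. Thus $A\notin\cL_a$, which
means $u_c^+(A)\ge y_a$. From $h^{(a-1)}(S')<K$ we get a set
$B\in\cL_{a-1}$ with $|B\sd S'|<K+b$, and hence $|B\sd A'|\le c$.
The set $A'\cap B$ arises from each of $A'$ and $B$ by at most $c$
deletions, so
\[
            u_c^-(A')\le u(A'\cap B)\le u_c^+(B)<y_{a-1}.
\]
Since $u_c^-(A')$ is a value of $u$, it is at most $y_a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $t=n-k+1$ and $K=\lceil36\sqrt t+670(\ln4k)^{3/2}\rceil$.
Choose one member of group $i$ as owner $i$, and make the other $n-k$
agents observers. Give every agent the score of Lemma~\ref{lem:scores}
with $b=K$. Add one more observer, whose score comes from the valuation
$u(S)=|S|$ with $b=0$. Let $(S_1,\ldots,S_k)$ be given by
Theorem~\ref{thm:matching}.

The last observer ensures that $|S_\ell|\ge|S_{\ell'}|-K$ for all
$\ell,\ell'$. Both $\lfloor m/k\rfloor$ and $\lceil m/k\rceil$ lie between
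the smallest and largest bundle sizes, so they are within $K$ of every
bundle size. Assign one of these two targets to each bundle, with total
$m$, and move items from bundles above their targets to bundles below.
This gives a balanced allocation with $|A_\ell\sd S_\ell|\le K$ for all
$\ell$.

An agent of group $g$ has positive score on $S_g$ and score below $K$ on
every $S_\ell$. By Lemma~\ref{lem:scores}, the allocation
$(A_1,\ldots,A_k)$ is EF$[3K,3K]$. Finally,
$3K\le108\sqrt t+2010(\ln4k)^{3/2}+3$ and $2(\ln4k)^{3/2}>3$.
\end{proof}

\paragraph{Consequences and special cases.}
Taking $n=k$ gives Corollary~\ref{cor:main}(a).
For every split with $n\ge k+4$, there are binary additive valuations
for which every EF$c$ allocation, balanced or not, has
\[
                     c\ge\frac1{96}\sqrt{\frac{n-k}2-1}
\]
\cite[Theorem~1]{Couples}. Since $(\ln4k)^3>4$, this and
Theorem~\ref{thm:main} prove Corollary~\ref{cor:main}(b).

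The proof gives more to the observers: each of them would accept any of
the bundles. Thus $k$ individuals can be treated fairly while $t$ further
set functions, such as market values, are nearly equalized, with allowance
$O(\sqrt t+\log^{3/2}k)$. For monotone chores $u_c^-=u$, and only the
agent's own bundle needs deletions. If one item changes a value by at most
one, then the envy itself is at most $2c$.

For $k=2$, there is a chromatic reading. Let $\mathrm{KG}(2p,p,r)$ join
two $p$-subsets of a $2p$-set when they share fewer than $r$ elements.
For $p>c\ge1$, balanced EF$c$ is guaranteed for $n$ monotone agents in two
groups and $2p$ goods exactly when $n<\chi(\mathrm{KG}(2p,p,c+1))$
\cite[Theorem~2.1]{AJ}. The case $k=2$ of Theorem~\ref{thm:main} therefore
gives $\chi(\mathrm{KG}(2p,p,r))=\Omega(r^2)$ for $p\ge r$.

\section{The matching theorem}\label{sec:matching}

We first state the existence theorem that will be applied. We then define
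the picking procedure, prove that it is stable, and choose equations that
force it to produce a matching.

\subsection{A discrete Poincar\'e--Miranda theorem}
Identify allocations with the points $x\in X=[k]^M$, and write
$S_\ell(x)=\{j\in M:x_j=\ell\}$. Two allocations are \emph{adjacent} if
they differ in the position of one item.

Let $J$ and $I$ be disjoint finite sets, with $J$ nonempty, and let $I$ be
partitioned into nonempty blocks $I_1,\ldots,I_T$. We allow $I=\varnothing$
and $T=0$. The parameter $z$ ranges over $Z=[-1,1]^{J\cup I}$.

\begin{definition}[Stable tests]\label{def:tests}
A \emph{stable system} consists of \emph{bundle tests}
$f_a:2^M\times Z\to\R$ for $a\in J$ and \emph{global tests}
$g_i:X\times Z\to\R$ for $i\in I$, all continuous in $z$, such that:
\begin{enumerate}[(T1)]
\item $\displaystyle|f_a(S,z)-f_a(S',z)|\le\frac{|S\sd S'|}{9\sqrt{|J|}}$;
\item each $g_i$ is unchanged by relabeling the bundles, and for adjacent
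$x,x'$ and every block $I_s$,
\[
        \sum_{i\in I_s}|g_i(x,z)-g_i(x',z)|\le\frac1{8\sqrt T\,\ln(4|I|)};
\]
\item $z_af_a(S,z)\ge1$ whenever $|z_a|=1$, and $z_ig_i(x,z)\ge1$ whenever
$|z_i|=1$.
\end{enumerate}
A pair $(x,z)$ \emph{passes} if $|f_a(S_\ell(x),z)|<1$ for all $a\in J$
and $\ell\in[k]$, and $|g_i(x,z)|<1$ for all $i\in I$.
\end{definition}

\begin{theorem}[Discrete Poincar\'e--Miranda]\label{thm:pm}
For every $k\ge2$, every stable system has a passing pair.
\end{theorem}

A bundle test imposes $k$ conditions with only one parameter, and (T1)
does not depend on $k$. Condition (T2) depends only logarithmically on the
sizes of the blocks. We use both features. The proof of
Theorem~\ref{thm:pm} is completed in Section~\ref{sec:index}.

\subsection{Picking in rounds}
Fix the data of Theorem~\ref{thm:matching}, and put
\[
        L=\ln4k,\qquad Q=\lceil171L^2\rceil,\qquad \varepsilon=4L/K.
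\]
Then $L>2$, $Q\le172L^2$, and $\varepsilon\le1/2$.

Divide the owners into rounds as follows. Start with $k_1=k$ owners.
While $k_s\ge Q$, put $\lfloor k_s/Q\rfloor$ of the remaining owners into
a set $I_s$, and let $k_{s+1}=k_s-|I_s|$. This gives rounds
$I_1,\ldots,I_T$, with union $I$. Fewer than $Q$ owners are left over;
we call them \emph{reserves}. If $k<Q$, all owners are reserves.

Since $k_s/(2Q)\le|I_s|\le k_s/Q$, we have
$1\le k_{T+1}\le ke^{-T/(2Q)}$. Hence $T\le2Q\ln k$ and
$Q+T\le2QL\le344L^3$. As $36\sqrt{344}<670$,
\begin{equation}\label{eq:K}
                         K\ge36\sqrt{t+Q+T}.
\end{equation}

Fix an allocation $x$ and parameters $z_i$. For $i\in I_s$ and
$\ell\in[k]$, define
\[
 w_{i\ell}=(1+\varepsilon)^{h_i(S_\ell(x),z_i)}-1,\qquad
 p_{i\ell}=\frac{w_{i\ell}}{\max\{k,\sum_{i'\in I_s}w_{i'\ell}\}}.
\]
The number $p_{i\ell}$ is the share of bundle $\ell$ that is offered to
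$i$ in her round. It vanishes when her score does, and
$\sum_{i\in I_s}p_{i\ell}\le1$. Put $H_s(S,z)=\max_{i\in I_s}h_i(S,z_i)$.
Because $(1+\varepsilon)^{K/2}\ge e^{\varepsilon K/4}=4k$,
\begin{equation}\label{eq:full}
 H_s(S_\ell(x),z)\ge K/2\quad\Longrightarrow\quad\sum_{i\in I_s}p_{i\ell}=1.
\end{equation}

Each bundle starts with supply $r^1_\ell=1$. In round $s$, owner
$i\in I_s$ is offered $r^s_\ell p_{i\ell}$ of bundle $\ell$. If her total
offer exceeds one unit, she takes one unit, in proportion to the offers.
Otherwise she takes everything offered. Thus her total offer, her take,
and the new supply are
\begin{equation}\label{eq:picking}
 \mu_i=\sum_\ell r^s_\ell p_{i\ell},\qquad
 y_{i\ell}=\frac{r^s_\ell p_{i\ell}}{\max\{1,\mu_i\}},\qquad
 r^{s+1}_\ell=r^s_\ell-\sum_{i\in I_s}y_{i\ell}.
\end{equation}
All supplies stay in $[0,1]$, and nobody takes more than one unit. Hence
\begin{equation}\label{eq:supply}
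 \sum_{i\in I}y_{i\ell}\le1,\qquad\qquad
 \sum_\ell r^s_\ell\ge k_s\ge Q|I_s|\quad(1\le s\le T).
\end{equation}
Each $\mu_i$ is continuous in $z$ and unchanged by relabeling the bundles.

\subsection{Stability of the offers}
Moving one item changes the shares of two bundles in every round, and
each change affects all later rounds. Nevertheless, the total effect does
not grow with the number of rounds.

\begin{lemma}[The offers are stable]\label{lem:stable}
For fixed $z$, adjacent allocations $x,x'$, and every round $s$,
\[
            \sum_{i\in I_s}|\mu_i(x,z)-\mu_i(x',z)|\le48\varepsilon.
\]
\end{lemma}

\begin{proof}
Primes denote quantities computed at $x'$, and $\|\cdot\|_1$ is the
$\ell_1$ norm on $\R^k$. Let $\Lambda$ consist of the indices of the two
bundles that change. For $\ell\notin\Lambda$ we have $p'_{i\ell}=p_{i\ell}$.

\step{Step 1 (the shares).}
Fix $i\in I_s$ and $\ell\in\Lambda$. Drop the subscripts, and write
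$p=w/W$, where $W\ge k$ is the denominator in the definition.
Each score changes by at most one, so
$|w'-w|\le\varepsilon(1+\min\{w,w'\})$. Summing over the round gives
$|W'-W|\le2\varepsilon W'$, and in particular $W\le2W'$. Therefore
\begin{equation}\label{eq:shares}
 |p'-p|\le\frac{|w'-w|}{W'}+\frac wW\cdot\frac{|W'-W|}{W'}
 \le\frac{2\varepsilon(w+1)}W+2\varepsilon p
 \le4\varepsilon\Bigl(p+\frac1k\Bigr).
\end{equation}

\step{Step 2 (a round is nonexpanding).}
For an offer vector $o\in\R^k_{\ge0}$, the part taken and the part
returned are
\[
 \tau(o)=\frac o{\max\{1,\|o\|_1\}},\qquad \varrho(o)=o-\tau(o).
\]
The map $\varrho$ preserves the coordinatewise order, and
$\|\varrho(o)\|_1=\max\{0,\|o\|_1-1\}$. Thus $\tilde o\le o$ implies
\[
 \|\varrho(o)-\varrho(\tilde o)\|_1
 =\|\varrho(o)\|_1-\|\varrho(\tilde o)\|_1\le\|o-\tilde o\|_1.
\]
Comparing two arbitrary offers with their coordinatewise minimum gives
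$\|\varrho(o)-\varrho(o')\|_1\le\|o-o'\|_1$. This is the argument of
Crandall and Tartar \cite{CT}.

Let $\Phi_p(r)$ be the supply after round $s$, when the shares are $p$
and the supply before it is $r$. With $o_i=(r_\ell p_{i\ell})_\ell$,
\[
 \Phi_p(r)_\ell=r_\ell\Bigl(1-\sum_{i\in I_s}p_{i\ell}\Bigr)
                 +\sum_{i\in I_s}\varrho(o_i)_\ell.
\]
Applying the bound for $\varrho$ to each owner shows that
$\|\Phi_p(r)-\Phi_p(r')\|_1\le\|r-r'\|_1$.

\step{Step 3 (summing over the rounds).}
With $a=\max\{1,\|o\|_1\}$ and $a'=\max\{1,\|o'\|_1\}$, we have
\[
 \|\tau(o)-\tau(o')\|_1
 \le\frac{\|o-o'\|_1}a+\frac{\|o'\|_1}{a'}\cdot\frac{|a'-a|}a
 \le\frac{2\|o-o'\|_1}a.
\]
Together with \eqref{eq:shares} and $r^s_\ell\le1$, this gives
\[
 \|\Phi_p(r^s)-\Phi_{p'}(r^s)\|_1
 \le\sum_{i\in I_s}\sum_{\ell\in\Lambda}
       \frac{2r^s_\ell|p'_{i\ell}-p_{i\ell}|}{\max\{1,\mu_i\}}
 \le8\varepsilon\sum_{i\in I_s}\sum_{\ell\in\Lambda}
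       \Bigl(y_{i\ell}+\frac1k\Bigr).
\]
By Step~2, applied to $\Phi_{p'}$, the distance between the two supply
vectors grows by at most this amount in round $s$. For each $\ell$, the
sum of $y_{i\ell}+1/k$ over all $i\in I$ is at most two, by
\eqref{eq:supply}. Hence $\|r^s-(r^s)'\|_1\le32\varepsilon$ in every round.
Finally,
\[
 \sum_{i\in I_s}|\mu_i-\mu_i'|
 \le\|r^s-(r^s)'\|_1+\sum_{i\in I_s}\sum_{\ell\in\Lambda}|p'_{i\ell}-p_{i\ell}|
 \le32\varepsilon+16\varepsilon.\qedhere
\]
\end{proof}

\subsection{Finishing the matching theorem}
Let $J$ consist of the observers, the reserves, and one new index $a(s)$
for each round $s$. Thus $T\le|J|\le t+Q+T$. Define
\begin{align*}
 f_i(S,z)&=\frac2K\,h_i(S,z_i)-1
      &&\text{for an observer or reserve }i,\\
 f_{a(s)}(S,z)&=\frac4K\,H_s(S,z)-2+3z_{a(s)}
      &&\text{for a round }s,\\
 g_i(x,z)&=\frac4Q\,\mu_i(x,z)-2+3\max\{z_i,0\}
      &&\text{for }i\in I.
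\end{align*}
These tests form a stable system, with the rounds as blocks.
The bundle tests are $(4/K)$-Lipschitz, so (T1) follows from \eqref{eq:K}.
By Lemma~\ref{lem:stable} and \eqref{eq:K}, the sum in (T2) is at most
\[
 \frac{192\varepsilon}Q=\frac{768L}{KQ}
 \le\frac{768}{36\cdot171\,\sqrt T\,L}\le\frac1{8\sqrt T\,L},
\]
and $\ln(4|I|)\le L$. For (T3), use the boundary values of a score,
the bounds $0\le H_s\le K$ and $\mu_i\ge0$, and the fact that $z_i=-1$
forces $\mu_i=0$.

By Theorem~\ref{thm:pm}, some pair $(x,z)$ passes. Write
$S_\ell=S_\ell(x)$. Every observer and every reserve has
$0<h_i(S_\ell,z_i)<K$ for all $\ell$.

Consider a round $s$. For $i\in I_s$, the inequality $g_i<1$ gives
$\mu_i<3Q/4$. If every bundle had $H_s(S_\ell,z)\ge K/2$, then
\eqref{eq:full} and \eqref{eq:supply} would give
\[
             \sum_{i\in I_s}\mu_i=\sum_\ell r^s_\ell\ge Q|I_s|,
\]
which is impossible. So some bundle has $H_s<K/2$. The test $f_{a(s)}$
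makes any two values $H_s(S_\ell,z)$ differ by less than $K/2$.
Consequently $h_i(S_\ell,z_i)<K$ for all $i\in I_s$ and all $\ell$.
In particular $z_i<0$, and now $g_i>-1$ gives $\mu_i>Q/4\ge1$.

Every owner in $I$ therefore takes exactly one unit, while each bundle
supplies at most one. Any $q$ of these owners together take positive
amounts from at least $q$ bundles. By Hall's theorem, they can be matched
to distinct bundles along pairs with $y_{i\ell}>0$. Such a pair has
$p_{i\ell}>0$, and hence $h_i(S_\ell,z_i)>0$. Give the remaining bundles
to the reserves, one each, and relabel the bundles by their owners.
This proves Theorem~\ref{thm:matching}.\qed

\section{The operator inequality}\label{sec:operator}

We begin the proof of Theorem~\ref{thm:pm}. A stable system will be encoded
by a Hermitian operator $D+\Psi$. The term $D$ moves items, and the term
$\Psi$ is large on allocations that fail a test. The two terms nearly
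anticommute, so their sum is invertible when either one is large.

\subsection{Moving one item}
Let $V$ be the Euclidean space with orthonormal basis $e_j$ $(j\in M)$,
$e_{a\ell}$ $(a\in J,\ \ell\in[k])$, and $e_i$ $(i\in I)$; these index
sets are regarded as disjoint. Choose pairwise anticommuting Hermitian
matrices $\gamma_j,\gamma_{a\ell},\gamma_i$, each with square one, on a
nonzero finite-dimensional complex Hilbert space $\cS$. Tensor products
of Pauli matrices provide such a family. Extend it to a linear map
$w\mapsto\gamma(w)$ on $V$. Then $\gamma(w)^2=|w|^2$, and orthogonal
vectors give anticommuting matrices.

Our operators act on $\C^X\otimes\cS$. A function on $X$ acts by
multiplication on the first factor, and $\gamma(w)$ acts on the second.
We write $\|\cdot\|$ for the Hilbert space and operator norms, and
$\ad_h(B)=[h,B]=hB-Bh$.

In $\C^X=(\C^k)^{\otimes M}$, let $\Pi_j$ average over the position of
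item $j$. It is the orthogonal projection onto the constants in the $j$th
tensor factor. For $v\in\R^M$ with Euclidean norm $|v|\le1$, put
\begin{equation}\label{eq:D}
 E_j=v_j\Pi_j+|v_j|(1-\Pi_j),\qquad
 D=D(v)=\sum_{j\in M}E_j\otimes\gamma_j.
\end{equation}
The $E_j$ commute and satisfy $E_j^2=v_j^2$. Therefore $D^2=|v|^2$.

Call an operator \emph{local} if its $(x,x')$ block vanishes unless $x$
and $x'$ are equal or adjacent. The operator $D$ is local. The next lemma
is a discrete form of Bernstein's inequality.

\begin{lemma}[Commutators with Lipschitz functions]\label{lem:commutator}
Suppose that $h:X\to\R$ changes by at most $\delta>0$ between adjacent
allocations.
\begin{enumerate}[(a)]
\item If $B$ is local, then $[h,B]$ is local and $\|[h,B]\|\le\delta\|B\|$.
\item If $h(x)$ depends only on one bundle $S_\ell(x)$, then
$\|[h,D]\|\le2\delta/\sqrt k$.
\end{enumerate}
\end{lemma}

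\begin{proof}
(a) The $(x,x')$ block of $[h,B]$ is that of $B$ multiplied by
$h(x)-h(x')$, so $[h,B]$ is local. Scale so that $\delta=1$, and first
let $h$ be integer-valued. For $d\in\{-1,0,1\}$ one has
$\ii^d-\ii^{-d}=2\ii d$, where $\ii=\sqrt{-1}$. Hence
\[
          2\ii\,[h,B]=\ii^{h}B\,\ii^{-h}-\ii^{-h}B\,\ii^{h}.
\]
Both terms on the right have norm $\|B\|$, which gives the bound.
A general $h$ equals $\int_0^1\lfloor h+s\rfloor\,ds$, and each integrand
is integer-valued and changes by at most one between adjacent allocations.

(b) Let $P_j$ be multiplication by the indicator of $x_j=\ell$, and put
\[
 E_j'=P_jE_j(1-P_j)+(1-P_j)E_jP_j,\qquad D'=\sum_jE'_j\otimes\gamma_j.
\]
The operator $D-D'$ never changes the bundle $S_\ell$, so it commutes
with $h$. We have $E_j=|v_j|+(v_j-|v_j|)\Pi_j$ and
$\|P_j\Pi_j(1-P_j)\|=\sqrt{k-1}/k$. Since $E'_j$ consists of two adjoint
off-diagonal blocks, $\|E'_j\|\le2|v_j|/\sqrt k$.
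The $E'_j$ act on different tensor factors, so
$(D')^2=\sum_j(E'_j)^2$ and $\|D'\|\le2/\sqrt k$. Apply (a) to $D'$.
\end{proof}

\subsection{The potential}
Fix a stable system and a parameter $z\in Z$. Put
\[
 \beta=\frac\pi{9\sqrt{k|J|}},\qquad
 \alpha=\arctan\frac1\beta<\frac\pi2,\qquad
 \clip(y)=\max\{-1,\min\{1,y\}\}.
\]
Define real functions on $X$ by
\begin{align*}
 \theta_{a\ell}(x)&=\alpha\clip\bigl(f_a(S_\ell(x),z)\bigr),&
 \psi_{a\ell}&=2\beta\tan\theta_{a\ell},\\
 \nu_i(x)&=\ln(4|I|)\,g_i(x,z),&
 \psi_i&=|I|^{-1/2}\sinh\nu_i.
\end{align*}
Let $q$ run over all the indices $a\ell$ and $i$, and put
$\Psi=\Psi(z)=\sum_q\psi_q\otimes\gamma_q$. Then $\Psi^2=\sum_q\psi_q^2$.

A failed bundle test gives $|\psi_{a\ell}(x)|=2$. A failed global test
gives $|\sinh\nu_i(x)|\ge3|I|/2$, and hence $\psi_i(x)^2\ge2$. Thus
\begin{equation}\label{eq:wall}
 \Psi(z)^2\ge2\qquad\text{if no allocation passes at the parameter }z.
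\end{equation}

\begin{proposition}[The operator inequality]\label{prop:gap}
For every stable system, $z\in Z$, $|v|\le1$, and unit vector $\xi$,
\[
       \|(D+\Psi)\xi\|^2\ge|v|^2-\frac12+\frac12\|\Psi\xi\|^2.
\]
In particular, $D(v)+\Psi(z)$ is invertible if $|v|=1$, and also if no
allocation passes at $z$.
\end{proposition}

\begin{proof}
Each $\gamma_q$ anticommutes with $D$ and commutes with all functions on
$X$. Consequently,
\begin{equation}\label{eq:square}
             (D+\Psi)^2=|v|^2+\Psi^2+\sum_q[D,\psi_q]\gamma_q.
\end{equation}
We estimate the two kinds of terms in the last sum.

\step{Step 1 (bundle tests).}
Write $\theta=\theta_{a\ell}$. By (T1) and Lemma~\ref{lem:commutator}(b),
$\|[\theta,D]\|\le\beta$. The identity
$\tan y-\tan y'=\sec y\,\sin(y-y')\sec y'$, applied block by block, gives
\[
 [\tan\theta,D]=(\sec\theta)\,B\,(\sec\theta),\qquad
 B=\frac12\int_{-1}^1e^{\ii s\theta}[\theta,D]e^{-\ii s\theta}\,ds.
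\]
Here $\|B\|\le\beta$. Since $\sec^2=1+\tan^2$,
\[
 |\langle\xi,[D,\psi_{a\ell}]\gamma_{a\ell}\xi\rangle|
 \le2\beta^2\|(\sec\theta)\xi\|^2
 =2\beta^2+\frac12\|\psi_{a\ell}\xi\|^2.
\]
There are $k|J|$ such terms, and $2\beta^2k|J|=2\pi^2/81<1/4$. Hence
\begin{equation}\label{eq:bundle-terms}
 \sum_{a,\ell}|\langle\xi,[D,\psi_{a\ell}]\gamma_{a\ell}\xi\rangle|
 \le\frac14+\frac12\sum_{a,\ell}\|\psi_{a\ell}\xi\|^2.
\end{equation}
If $I$ is empty, this proves the inequality. Assume that it is not.

\step{Step 2 (one block of global tests).}
Put $\delta=1/(8\sqrt T)$, and fix a block $I_s$ and an integer $p\ge1$.
Let $\phi_1,\ldots,\phi_p$ be sums $\sum_{i\in I_s}\pm\nu_i$, with all
signs independent and uniformly random. By (T2), each of these functions
changes by at most $\delta$ between adjacent allocations.
Applying Lemma~\ref{lem:commutator}(a) $p$ times gives
$\|\ad_{\phi_1}\cdots\ad_{\phi_p}(D)\|\le\delta^p$.
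Apply this operator to $\xi$ and average the squared norm over the signs.
The mixed terms vanish, leaving
\[
 \sum_{i_1,\ldots,i_p\in I_s}
   \bigl\|\ad_{\nu_{i_1}}\cdots\ad_{\nu_{i_p}}(D)\,\xi\bigr\|^2\le\delta^{2p}.
\]
In particular, $\sum_{i\in I_s}\|\ad_{\nu_i}^p(D)\xi\|^2\le\delta^{2p}$.
Now put
\[
 G_i^\pm=e^{\mp\nu_i}De^{\pm\nu_i}-D
        =\sum_{p\ge1}\frac{(\mp1)^p}{p!}\ad^p_{\nu_i}(D).
\]
The triangle inequality gives
$(\sum_{i\in I_s}\|G_i^\pm\xi\|^2)^{1/2}\le e^\delta-1\le2\delta$.
Summing over the $T$ blocks, we obtain for each sign
\begin{equation}\label{eq:blocks}
                   \sum_{i\in I}\|G_i^\pm\xi\|^2\le\frac1{16}.
\end{equation}

\step{Step 3 (all global tests).}
We have $[D,e^{\pm\nu_i}]=-(G_i^\pm)^*e^{\pm\nu_i}$ and
$e^{2y}+e^{-2y}=2+4\sinh^2y$. Put $Y=\sum_{i\in I}\|\psi_i\xi\|^2$.
By Cauchy--Schwarz and \eqref{eq:blocks},
\begin{align*}
 \sum_{i\in I}|\langle\xi,[D,\psi_i]\gamma_i\xi\rangle|
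 &\le\frac1{2\sqrt{|I|}}\sum_{i\in I}\sum_\pm
          \|G_i^\pm\xi\|\,\|e^{\pm\nu_i}\xi\|\\
 &\le\frac1{2\sqrt{|I|}}\cdot\frac1{\sqrt8}\cdot\sqrt{2|I|+4|I|Y}
  =\frac14\sqrt{1+2Y}\le\frac14+\frac Y4.
\end{align*}
Substituting this and \eqref{eq:bundle-terms} into \eqref{eq:square}
proves the inequality. Its right side is at least $1/2$ when $|v|=1$,
and also when \eqref{eq:wall} applies.
\end{proof}

\section{The index for an arbitrary number of bundles}\label{sec:index}

If no pair passes, Proposition~\ref{prop:gap} gives a family of invertible
operators over a whole ball of parameters. Its restriction to the boundary
sphere is then homotopic to a constant. We show that this is impossible
for a family that commutes with the cyclic relabeling of the bundles.

\subsection{A trace invariant}
The following invariant is standard. We include the short proof.

\begin{lemma}[The trace index]\label{lem:index}
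Let $N\ge3$ be odd. Let $U$ be a unitary operator on a finite-dimensional
complex Hilbert space, and let $\cG$ be the set of invertible Hermitian
operators commuting with $U$. Each continuous map $\Theta:S^{N-1}\to\cG$
has an index $\ind_U\Theta\in\C$ with these properties.
\begin{enumerate}[(a)]
\item It is unchanged by homotopies in $\cG$ and is zero for constant maps.
\item It is additive over orthogonal decompositions that are invariant
under $U$ and all $\Theta(y)$.
\item If $\Gamma_1,\ldots,\Gamma_N\in\cG$ anticommute and have square one,
then $\Theta(y)=\sum_by_b\Gamma_b$ has index
$(N-1)!\,\vol(S^{N-1})\,\tr(U\Gamma_1\cdots\Gamma_N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For smooth $\Theta$, put $F=\Theta(\Theta^2)^{-1/2}$ and define
\[
          \ind_U\Theta=\int_{S^{N-1}}\tr\bigl(UF(dF)^{N-1}\bigr),
\]
where the power is a wedge product of matrix-valued forms. Since $F^2=1$,
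the matrix $F$ anticommutes with $dF$. It commutes with $U$.
As $N$ is odd, conjugation by $F$ changes the sign of $U(dF)^N$, so
\[
          d\tr\bigl(UF(dF)^{N-1}\bigr)=\tr\bigl(U(dF)^N\bigr)=0.
\]
This calculation also holds on $S^{N-1}\times[0,1]$, and Stokes' theorem
gives invariance under smooth homotopies. The set $\cG$ is open in a real
vector space, so continuous maps and homopoties into it can be smoothed.
The index thus extends to continuous maps, with properties (a) and (b).

In (c), write $\Gamma(y)=\sum_by_b\Gamma_b$, so that $F=\Gamma(y)$.
If $y,t_1,\ldots,t_{N-1}$ is a positively oriented orthonormal basis, then
$F(dF)^{N-1}$ takes on $(t_1,\ldots,t_{N-1})$ the value
\[
 (N-1)!\,\Gamma(y)\Gamma(t_1)\cdots\Gamma(t_{N-1})
 =(N-1)!\,\Gamma_1\cdots\Gamma_N.
\]
Indeed, a product of anticommuting factors equals its antisymmetrization,
which changes by the determinant under a change of basis.
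Integrating proves (c).
\end{proof}

\subsection{The cyclic symmetry}
Let $\sigma$ be the isometry of $V$ that sends $e_{a\ell}$ to
$e_{a,\ell+1}$, with $\ell$ read modulo $k$, and fixes all $e_j$ and $e_i$.
Its fixed subspace $V_0$ has the orthonormal basis
\[
 e_j\ \ (j\in M),\qquad
 \bar e_a=\frac1{\sqrt k}\sum_\ell e_{a\ell}\ \ (a\in J),\qquad
 e_i\ \ (i\in I).
\]
Thus $N=\dim V_0=m+|J|+|I|$ is the number of parameters in $(v,z)$.
We may assume that $N$ is odd and at least three. Otherwise, add one or
two items that all tests ignore, and discard them at the end.
Let $\omega$ be the product of the $N$ matrices $\gamma(e)$, as $e$ runs
through this basis in a fixed order.

The next lemma takes the place of the usual count modulo a prime.

\begin{lemma}[A nonzero trace for every $k$]\label{lem:trace}
There is a unitary operator $R$ on $\cS$ such that
$R\gamma(w)R^{-1}=\gamma(\sigma w)$ for all $w\in V$ and $\tr(R\omega)\ne0$.
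\end{lemma}

\begin{proof}
Let $V_1$ be the orthogonal complement of $V_0$. Because $N$ is odd,
$\omega$ commutes with $\gamma(V_0)$ and anticommutes with $\gamma(V_1)$.
It is unitary, and $\omega^2=\pm1$.

The map $\sigma$ fixes no nonzero vector of $V_1$, so $-\sigma$ has no
eigenvalue $-1$ there. Hence $V_1$ is an orthogonal sum of a subspace
fixed by $-\sigma$ and of planes that $-\sigma$ rotates through angles in
$(0,\pi)$. For one such plane, choose an orthonormal basis $e,e'$ with
$-\sigma e=(\cos\vartheta)e+(\sin\vartheta)e'$. Conjugation by the unitary
operator
\[
          \cos\frac\vartheta2+\sin\frac\vartheta2\;\gamma(e')\gamma(e)
\]
performs this rotation on $\gamma(e),\gamma(e')$ and fixes $\gamma(w)$
for $w$ orthogonal to the plane. Let $R_1$ be the product of these
operators over all the planes, and put $R=R_1\omega$. Conjugation by $R$
acts as the identity on $V_0$ and as $-(-\sigma)=\sigma$ on $V_1$.

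A product of a positive even number of distinct anticommuting generators
has trace zero, since conjugation by one of its factors changes its sign.
Expanding $R_1$ therefore gives
\[
 \tr(R\omega)=\pm\tr R_1=\pm(\dim\cS)\prod_\vartheta\cos\frac\vartheta2\ne0.
 \qedhere
\]
\end{proof}

Let $\sigma_X$ be the permutation operator on $\C^X$ that moves every item
from bundle $\ell$ to bundle $\ell+1$, and put $U=\sigma_X\otimes R$.
The operator $\sigma_X$ commutes with every $\Pi_j$. Conjugation by it
sends $\psi_{a\ell}$ to $\psi_{a,\ell+1}$ and, by (T2), fixes each $\psi_i$.
Thus $U$ commutes with $D(v)$ and with the potential $\Psi(z)$ of every
stable system.

\subsection{Proof of Theorem~\ref{thm:pm}}
Suppose that a stable system has no passing pair. Let
\[
                    P=\{v\in\R^M:|v|\le1\}\times Z.
\]
This is a convex body in $\R^N$ with the origin in its interior, and we
identify $\partial P$ with $S^{N-1}$ by radial projection.

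\step{Step 1 (deforming the tests).}
For $0\le\lambda\le1$, the tests
\[
          (1-\lambda)f_a+\lambda z_a,\qquad (1-\lambda)g_i+\lambda z_i
\]
again form a stable system. Let $\Psi_\lambda$ be its potential, and put
$\Theta_\lambda(v,z)=D(v)+\Psi_\lambda(z)$. These operators are Hermitian,
commute with $U$, and depend continuously on $(\lambda,v,z)$.

At a point of $\partial P$, either $|v|=1$ or some coordinate of $z$ is
$\pm1$. In the second case no allocation passes at $z$, by (T3).
Proposition~\ref{prop:gap} therefore makes every $\Theta_\lambda$
invertible on $\partial P$. By our assumption and the same proposition,
$\Theta_0$ is invertible on all of $P$. Lemma~\ref{lem:index}(a) gives
\begin{equation}\label{eq:zero-index}
     \ind_U(\Theta_1|_{\partial P})=\ind_U(\Theta_0|_{\partial P})=0.
\end{equation}

\step{Step 2 (splitting the last family).}
At $\lambda=1$ the tests do not depend on the allocation. Decompose $\C^X$
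into the joint eigenspaces $W$ of the commuting projections $\Pi_j$.
Each $W\otimes\cS$ is invariant under $U$ and $\Theta_1$. On this
subspace, $\Theta_1=1\otimes\gamma(\varphi_W(v,z))$, where
$\varphi_W:\partial P\to V_0\setminus\{0\}$ is given by
\[
 \varphi_W(v,z)=\sum_{j\in M}v_j^W e_j
   +\sum_{a\in J}2\beta\sqrt k\,\tan(\alpha z_a)\,\bar e_a
   +\sum_{i\in I}\frac{\sinh\bigl(z_i\ln(4|I|)\bigr)}{\sqrt{|I|}}\,e_i.
\]
By \eqref{eq:D}, $v_j^W=v_j$ if $\Pi_j=1$ on $W$, and $v_j^W=|v_j|$ if
$\Pi_j=0$ on $W$. Since $\gamma(V_0)$ commutes with $U$, a homotopy of
$\varphi_W$ in $V_0\setminus\{0\}$ preserves the index on $W\otimes\cS$.

\step{Step 3 (only the constant functions contribute).}
If some $\Pi_j$ vanishes on $W$, the $j$th coordinate of $\varphi_W$ is
nonnegative. The straight-line homotopy from $\varphi_W$ to the constant
$e_j$ avoids zero, so this summand has index zero.

The remaining eigenspace is the line of constant functions. There $U$
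acts as $R$, and each coordinate of $\varphi_W(v,z)$ has the sign of the
corresponding coordinate of $(v,z)$. A straight-line homotopy turns
$\varphi_W$ into the standard inclusion of the unit sphere in $V_0$.
By Lemmas~\ref{lem:index}(b),(c) and~\ref{lem:trace},
\[
     \ind_U(\Theta_1|_{\partial P})=(N-1)!\,\vol(S^{N-1})\,\tr(R\omega)\ne0.
\]
This contradicts \eqref{eq:zero-index}. Theorem~\ref{thm:pm} follows, and
with it Theorems~\ref{thm:matching} and~\ref{thm:main}.\qed

\end{document}
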